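# Admissibility of Bayesian Predictive Densities under Cumulative Risk When the Distributions of Data and Target Variables Are Different

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for the exact admissibility of Bayesian predictive densities when the data and the target follow different models. The Kullback–Leibler risk is accumulated over all sample sizes from a sufficiently large one onward, with weights that decay at most polynomially. The two models and the prior are assumed to be uniformly regular. No group or exponential family structure is required, and the Fisher information of the target may be singular. We correct Komaki's predictive metric by the statistical curvature of the data model, and assume that the result is uniformly comparable to a conformal multiple of the Fisher–Rao metric. The Bayesian predictive densities are then admissible if and only if the Laplacian of the corrected metric, weighted by the prior, has no non-constant positive superharmonic function. When the data model is curved in every pair of directions, the target enters this criterion only through one scalar function.

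## 1. Introduction

Let $x(1),x(2),\ldots$ be independent observations from a density $p(x\mid\theta)$, where $\theta$ ranges over a connected $d$-dimensional manifold $\Theta$. After seeing $x^n=(x(1),\ldots,x(n))$, we are asked for a density $\hat p_n(y;x^n)$ of an independent target variable $y$. The true density $\tilde p(y\mid\theta)$ belongs to another model with the same parameter. The Kullback–Leibler risk and the Bayesian predictive density based on a prior $\pi$ are
$$
R_n(\theta,\hat p_n)=\mathrm E_\theta\log\frac{\tilde p(y\mid\theta)}{\hat p_n(y;x^n)},\qquad 
\tilde p_\pi(y\mid x^n)=\int\tilde p(y\mid\theta)\,\pi(\mathrm d\theta\mid x^n).
$$

Let $g$ and $\tilde g$ be the Fisher information matrices of the two models. Komaki (2015) introduced the predictive metric $\mathring g=g\tilde g^{-1}g$ and its volume element $\pi_{\mathrm P}$. His Theorem 2, applied to the priors $f\pi$ and $\pi$, gives
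$$
n^2\{R_n(\theta,\tilde p_{f\pi})-R_n(\theta,\tilde p_\pi)\}=2\frac{\mathring\Delta_\pi f^{1/2}}{f^{1/2}}+\mathrm o(1),\qquad 
\mathring\Delta_\pi\psi:=\frac1\pi\sum_{i,j}\partial_i(\pi\mathring g^{ij}\partial_j\psi). \tag{1}
$$
Thus superharmonic functions yield asymptotic improvements, as they do when the two models coincide (Komaki, 2006).

Formula (1) does not decide whether a prior can really be improved. Its remainder need not be uniformly smaller than its leading term, it compares only Bayesian procedures, and it requires $\tilde g$ to be nonsingular. The last condition fails when a single response is predicted in a regression model with several coefficients.

Exact connections between admissibility and recurrence go back to Brown (1971), who treated the normal mean. Eaton (1992) proved in general models that recurrence of a Markov chain is sufficient for admissibility in a large class of problems. For predictive densities, exact results are known for normal models (Brown, George and Xu, 2008; George and Xu, 2008; Kobayashi and Komaki, 2008) and gamma models (Komaki, 2026; Li and Komaki, 2026). Takanashi and McAlinn (2026) study infinitely divisible location models. Hartigan (2010) treats general models, for an asymptotic notion of admissibility.

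In the present paper, we obtain an exact criterion for general pairs of uniformly regular models. Predictions are made at every sample size $n\ge N$, and a sequence $(\hat p_n)$ is compared with $\tilde p_\pi$ through
$$
D_M(\theta):=\sum_{n=N}^M w_n\{R_n(\theta,\hat p_n)-R_n(\theta,\tilde p_\pi)\},\qquad 0\le w_n\le1 . \tag{2}
$$
We say that $(\hat p_n)$ *dominates* $\tilde p_\pi$ if $\sup_{M,\theta}D_M(\theta)<\infty$ and $\limsup_M D_M(\theta)\le0$ for every $\theta$, with strict inequality for some $\theta$. If there is no such sequence, $\tilde p_\pi$ is *admissible*. We assume that, for some $\omega\ge0$,
$$
w_n\ge n^{-\omega}\quad\text{for all large }n. \tag{3}
$$

The choice $w_n=1$ gives the cumulative risk of sequential prediction (Clarke and Barron, 1994; Liang and Barron, 2004), although the sum no longer telescopes when the models differ. If $\sum w_n=1$, the limit of (2) is the ordinary risk difference for a random sample size. In that case the boundedness requirement on $D_M$ is automatic, because the risks of $\tilde p_\pi$ will be bounded.

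We show that admissibility is equivalent to recurrence for a corrected predictive metric, provided that this metric is uniformly nondegenerate. The correction is a contraction of the curvature of Efron (1975), and it can make the metric nondegenerate even when $\tilde g$ has rank one. Portnoy and Stein (1971), Berger (1976) and Brown (1990) found, in location and regression problems, that nuisance parameters and ancillary statistics can produce a Stein effect for a one-dimensional decision. The curvature term expresses a related mechanism in general models.

The admissibility half of our criterion also holds at each fixed large sample size. The inadmissibility half uses (3), and we do not claim it at a single sample size. The dominating sequence is obtained by a convergent iteration and need not be Bayesian.

In Section 2, we define the corrected metric and show that prescribed first-order changes of the risk can be produced exactly. In Section 3, we state the criterion and two corollaries. In Section 4, we give three examples.

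## 2. Perturbations of Bayesian predictive densities

Put $l:=\log p(x\mid\theta)$ and $\tilde l:=\log\tilde p(y\mid\theta)$. Both densities are positive and smooth in $\theta$. Indices are raised with $g$, and $\rho(\theta,\theta')$ denotes the distance defined by $g$. Let
$$
v_{ij}:=\partial_i\partial_jl+g_{ij}-\sum_k\Gamma^{(\mathrm e)k}_{ij}\partial_kl,\qquad \Gamma^{(\mathrm e)}_{ijk}:=\mathrm E_\theta(\partial_i\partial_jl\,\partial_kl).
$$
This random tensor has mean zero and is uncorrelated with the score. It vanishes for a full exponential family. We define
$$
\hat g^{ij}:=\sum_{k,l}\bigl\{g^{ik}g^{jl}+\mathrm E_\theta(v^{ik}v^{jl})\bigr\}\tilde g_{kl},\qquad a(\theta):=\sum_{k,l}g^{kl}\tilde g_{kl}, \tag{4}
$$
and call the inverse of $(\hat g^{ij})$ the *corrected predictive metric*. The first term of $\hat g^{ij}$ is $\mathring g^{ij}$, and $a/(2n)$ is the leading term of the risk.

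The following informal argument explains the second term. Komaki interprets $n^{-2}g^{-1}\tilde gg^{-1}$ as the reduction in variance obtained by observing $y$. In a curved model, the observed information fluctuates around $ng$ by a matrix of order $n^{1/2}$, whose covariance is $n$ times that of $v$. The directions in which $y$ is informative therefore vary with the sample. This contributes $n^{-3}$ times the second term of $\hat g^{ij}$.

We assume that every point of $\Theta$ is the origin of a chart onto the unit ball of $\mathbb R^d$. The following conditions hold in these charts, with constants that do not depend on the chart.

**(A1)** $I/C\le(g_{ij})\le CI$, and the derivatives of each order of the transition maps are bounded.

**(A2)** $0<a\le C$. For $|\alpha|\ge1$, $k\ge2$ and $\theta$ in the chart,
$$
\mathrm E_\theta\sup_t|\partial^\alpha l(x\mid t)|^k\le C_{\alpha k},\qquad \mathrm E_\theta|\partial^\alpha\tilde l(y\mid\theta)|^k\le C_{\alpha k}\,a(\theta),
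$$
where the supremum is over the chart.

**(A3)** For all $\theta,\theta'\in\Theta$, with $\rho=\rho(\theta,\theta')$,
$$
\int\{p(x\mid\theta)p(x\mid\theta')\}^{1/2}\mathrm dx\le e^{-\min(\rho,\rho^2)/C},\qquad \mathrm E_\theta\log\frac{\tilde p(y\mid\theta)}{\tilde p(y\mid\theta')}\le Ce^{C\rho}.
$$

**(A4)** The prior density is smooth and positive, and the first and second derivatives of $\log\pi$ are bounded.

**(A5)** $(\hat g^{ij})\ge a\,(g^{ij})/C$.

Conditions (A1) and (A2) imply that $\Theta$ is complete and that $(\hat g^{ij})\le Ca\,(g^{ij})$. The function $a$ may tend to zero at infinity. Throughout, $N\ge n_1$, where $n_1$ depends only on $d$ and the constants above. For $n\ge n_1$ the posterior is proper, and $R_n(\theta,\tilde p_\pi)$ is bounded in $n$ and $\theta$; see Lemma 1.

A *perturbation* is a sequence $\gamma=(\gamma_n)$ of bounded functions of $(x^n,y)$ such that $\int\gamma_n\tilde p_\pi(y\mid x^n)\mathrm dy=0$. Put
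$$
\mathsf L_\theta(\gamma):=\sum_nw_n\mathrm E_\theta\gamma_n,\qquad \mathsf Q_\theta(\gamma):=\sum_nw_n\mathrm E_\theta\gamma_n^2 .
$$
If $|\epsilon\gamma_n|\le1/2$, then $\hat p_n=(1+\epsilon\gamma_n)\tilde p_\pi$ is a predictive density. We have $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$. Hence, when both series converge,
$$
\bigl|\lim_MD_M(\theta)+\epsilon\mathsf L_\theta(\gamma)\bigr|\le\epsilon^2\mathsf Q_\theta(\gamma). \tag{5}
$$

Subject to integrability, $\mathsf L_\theta(\gamma)$ has $\pi$-integral zero. The next theorem shows that, for smooth functions with compact support, this is the only restriction.

**Theorem 1.** Assume (A1)–(A5) and (3). Let $F$ be a smooth function with compact support and $\int F\mathrm d\pi=0$. Then there is a uniformly bounded perturbation $\gamma$ such that $\sup_\theta\mathsf Q_\theta(\gamma)<\infty$ and
$$
\mathsf L_\theta(\gamma)=F(\theta)\quad\text{for every }\theta\in\Theta .
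$$

We prove a quantitative version in the Appendix. At one sample size, $F$ is only approximated. The error is corrected at larger sample sizes, and (3) makes the total cost of the corrections finite.

## 3. Admissibility based on the corrected predictive metric

Define
$$
\hat\Delta_\pi\psi:=\frac1\pi\sum_{i,j}\partial_i(\pi\hat g^{ij}\partial_j\psi).
$$
We call $\pi$ *recurrent* if every smooth positive $\psi$ with $\hat\Delta_\pi\psi\le0$ is constant.

By the capacity criterion (Grigor'yan, 1999, 2006), this holds if and only if there are compactly supported Lipschitz functions $0\le\psi\le1$, tending to $1$ locally uniformly, for which $\int\sum\hat g^{ij}\partial_i\psi\partial_j\psi\,\mathrm d\pi$ tends to zero. Under (A1), (A2) and (A5), this energy can be replaced by
$$
\int a\sum_{i,j}g^{ij}\partial_i\psi\,\partial_j\psi\,\mathrm d\pi . \tag{6}
$$

**Theorem 2.** Assume (A1)–(A5) and $N\ge n_1$.

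(i) If $\pi$ is recurrent, then $\tilde p_\pi$ is admissible for every choice of weights $0\le w_n\le1$. In particular, it is admissible at each fixed sample size $n\ge n_1$.

(ii) If $\pi$ is not recurrent and (3) holds, then $\tilde p_\pi$ is dominated by a sequence with $\lim_MD_M(\theta)<0$ for every $\theta$.

The proof is in the Appendix. The first consequence is that (1) gives the exact answer when $\tilde g$ is uniformly comparable to $ag$.

**Corollary 1.** Assume (A1)–(A4), (3), and $\tilde g\ge ag/C$. Then $\tilde p_\pi$ is inadmissible if and only if, for some smooth positive $f$, the leading term of (1) is nonpositive and not identically zero. In particular, $\pi_{\mathrm P}$ gives admissible predictive densities if and only if the predictive metric has no non-constant positive superharmonic function.

*Proof.* The matrices $(\mathring g^{ij})$, $(\hat g^{ij})$ and $a(g^{ij})$ are uniformly comparable. Thus (A5) holds, and recurrence can be defined by using $\mathring\Delta_\pi$. If $\psi$ is positive, superharmonic and non-constant, then $\psi^{1/2}$ is superharmonic and not harmonic, so we can take $f=\psi$. Conversely, an $f$ as in the statement gives the non-constant superharmonic function $f^{1/2}$. Finally, $\pi_{\mathrm P}=|g||\tilde g|^{-1/2}$ satisfies (A4), because $\partial^\alpha\tilde g=\mathrm O(a)$ and $\tilde g^{-1}=\mathrm O(1/a)$. ∎

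For sufficiently curved data models, the rank and the principal directions of $\tilde g$ are irrelevant.

**Corollary 2.** Assume (A1)–(A4) and (3). Suppose that
$$
\mathrm E_\theta\Bigl(\sum_{i,j}v_{ij}\xi^i\eta^j\Bigr)^2\ge1/C
$$
for all $\theta$ and all unit tangent vectors $\xi,\eta$. Then $\tilde p_\pi$ is admissible if and only if the energy (6) is recurrent. In particular, all such targets with $\inf a>0$ have the same admissible priors among those satisfying (A4).

*Proof.* At a given point, take $g=I$ and write $\tilde g=\sum_k\eta_k\eta_k^\top$. Then
$$
\xi^\top\mathrm E(v\tilde gv)\xi=\sum_k\mathrm E(\xi^\top v\eta_k)^2\ge a|\xi|^2/C .
$$
Hence (A5) holds, and Theorem 2 applies. ∎

## 4. Examples

We assume (3) and put $\langle\theta\rangle:=(1+|\theta|^2)^{1/2}$. We use the familiar fact that the energy $\int\langle\theta\rangle^{-\nu}|\nabla\psi|^2\mathrm d\theta$ on $\mathbb R^d$ is recurrent if and only if $\nu\ge d-2$.

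**Example 1. Normal data and a nonlinear target**

Let $x\sim\mathrm N_d(\theta,I)$ and $y\sim\mathrm N_d(\langle\theta\rangle^{-\beta}\theta,I)$, where $0\le\beta<1$. All eigenvalues of $\tilde g$ are of order $\langle\theta\rangle^{-2\beta}$, and the conditions hold with translates of the unit ball as charts. The prior $\langle\theta\rangle^{-\nu}$ is therefore admissible if and only if
$$
\nu\ge d-2-2\beta .
$$
The Jeffreys prior of the data model is uniform, and it is admissible if and only if $d\le2+2\beta$. The prior $\pi_{\mathrm P}$ is of order $\langle\theta\rangle^{d\beta}$, and it is admissible if and only if $d\le2$. For $d=3$ and $\beta\ge1/2$, the two default priors fall on different sides of the criterion.

**Example 2. Location-scale models**

Let $x$ and $y$ have common location $\mu$ and scale $\sigma$. Let each standardized density be normal, logistic or Student, not necessarily the same for $x$ and $y$. We use the charts $t\mapsto(\mu+\sigma t_1,\sigma e^{t_2})$. By invariance, $a$ is constant and (A2) need only be checked in one chart. The affinity in (A3) decays as a power of the relative location and scale, and hence exponentially in $\rho$.

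For $k,\kappa>0$ and $0\le c\le1$, consider
$$
\pi_\nu(\mu,\sigma)=\sigma^{-1}(k\mu^2+\sigma^2+2c\kappa\sigma+\kappa^2)^{-\nu/2}.
$$
The energy (6) is comparable to
$$
\iint(1+\mu^2+\sigma^2)^{-\nu/2}|\nabla\psi|^2\,\sigma\,\mathrm d\sigma\,\mathrm d\mu .
$$
This is a radially weighted energy on $\mathbb R^3$ in cylindrical coordinates, and the axis $\sigma=0$ has capacity zero. Hence $\pi_\nu$ is admissible if and only if $\nu\ge1$.

The priors $\pi_{c,\kappa}$ of Komaki (2015) have $\nu=2$. Their finite-sample admissibility was left open there, and Theorem 2(i) establishes it in these models at every fixed $n\ge n_1$. The right invariant prior has $\nu=0$ and is inadmissible under cumulative risk. For the normal model at fixed sample sizes, see Boisbunon and Maruyama (2014).

**Example 3. Nonlinear regression with one future response**

Let $x\sim\mathrm N(\mu(\theta),I)$, $\theta\in\mathbb R^d$. Suppose that the derivatives of $\mu$ of each positive order are bounded, and that $|\mu(\theta)-\mu(\theta')|\ge|\theta-\theta'|/C$. The expectation in Corollary 2 equals $|\mathrm{II}(\xi,\eta)|^2$, where $\mathrm{II}$ is the second fundamental form of the regression surface.

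For instance, let $\mu(\theta)$ consist of $\theta$ and the phase measurements $(\cos u_j^\top\theta,\sin u_j^\top\theta)$, $j=1,\ldots,2d-1$, where any $d$ of the $u_j$ are linearly independent. Then
$$
|\mathrm{II}(\xi,\eta)|^2=\sum_j(u_j^\top\xi)^2(u_j^\top\eta)^2>0 ,
$$
so Corollary 2 applies. It still applies after a $C^2$-small change of $\mu$ with bounded higher derivatives.

If $y\sim\mathrm N(\theta^1,1)$, then $\langle\theta\rangle^{-\nu}$ is admissible if and only if $\nu\ge d-2$. This is the same condition as for predicting a whole new observation $x$. Without the phase measurements, the uniform prior would be admissible for every $d$, as is seen by fixing $\theta^2,\ldots,\theta^d$ and applying Theorem 2(i).

If $y$ is binary with log odds $\theta^1$, then $a$ is of order $e^{-|\theta^1|}$. For the uniform prior, the energy (6) is recurrent exactly when $\mathbb R^{d-1}$ is. Thus the uniform prior is admissible for predicting this single bit if and only if $d\le3$.

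## Appendix. Proofs of Theorems 1 and 2

We first prepare a discretization of $\Theta$ and three lemmas. The letters $C$ and $c$ denote positive constants that are uniform over $\Theta$.

By (A2), expectations of bounded statistics can be differentiated under the integral sign. Also $\partial^\alpha g=\mathrm O(1)$ and $\partial^\alpha\tilde g=\mathrm O(a)$. Integration along a geodesic gives
$$
a(\theta')\le e^{C\rho}a(\theta),\qquad \int\{\tilde p(y\mid\theta)^{1/2}-\tilde p(y\mid\theta')^{1/2}\}^2\mathrm dy\le C\rho^2e^{C\rho}a(\theta). \tag{7}
$$

**Nets.** For small $r>0$, take a maximal $r$-separated set $\{\theta_i\}$. Write $i\sim j$ if $0<\rho(\theta_i,\theta_j)\le3r$. This graph has bounded degree, and its distance $|i-j|$ satisfies
$$
\rho(\theta_i,\theta_j)/(3r)\le|i-j|\le1+\rho(\theta_i,\theta_j)/r .
$$

Choose a partition of unity $\{\chi_i\}$ with $|\partial^\alpha\chi_i|\le C_\alpha r^{-|\alpha|}$, such that $\chi_i\ge c$ within distance $r$ of $\theta_i$ and $\chi_i=0$ beyond distance $Cr$. Let $B_i$ be a ball of radius $C_1r$ about the origin of the chart at $\theta_i$. We take $C_1$ so large that the concentric ball of half the radius contains the supports of $\chi_i$ and its neighbors.

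Put $\pi_i:=\int\chi_i\mathrm d\pi$ and $a_i:=a(\theta_i)$. Their ratios at neighboring vertices are bounded, so we can fix $\lambda$ such that
$$
\sum_j\Bigl(1+\frac{\pi_j}{\pi_i}\Bigr)\Bigl(1+\frac{a_j}{a_i}\Bigr)e^{-\lambda|i-j|}\le C\quad\text{for all }i. \tag{8}
$$
None of these constants depends on $r$.

Give the edges the conductances $c_{ij}:=a_i\pi_i+a_j\pi_j$. For a function $\psi$ on the vertices, put $\tau_i(\psi):=\max_{j\sim i}|\psi_i-\psi_j|$. By the standard dichotomy for networks (Lyons and Peres, 2016), exactly one of the following holds.

* **(R)** There are finitely supported functions $0\le\psi\le1$, tending to $1$ pointwise, with $\sum_ia_i\pi_i\tau_i(\psi)^2\to0$.
* **(T)** There is a non-constant positive $\psi$ with $\sum_{j\sim i}c_{ij}(\psi_j-\psi_i)\le0$ for all $i$.

For each fixed $r$, (R) is equivalent to recurrence of $\pi$, by the argument of Kanai (1986). Indeed, the map $\psi\mapsto\sum\psi_i\chi_i$ is bounded from the discrete energy to (6). Averaging over the balls $B_i$ is bounded in the other direction, by the Poincaré inequality in the charts.

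The first lemma contains likelihood bounds of the type used by Ibragimov and Has'minskii (1981). Let $p^n_\theta$ be the density of $x^n$. For a given point $\vartheta$, put $\Lambda_\theta:=p^n_\theta/p^n_\vartheta$ and $\rho:=\rho(\theta,\vartheta)$. From now on $\eta:=1/100$, and *negligible* means $\mathrm O(n^{-k})$ for every $k$, uniformly in $\vartheta$.

**Lemma 1.** (a) Outside an event of negligible $P_\vartheta$-probability,
$$
\Lambda_\theta\le e^{-\sqrt n\rho}\quad\text{for all }\theta\text{ with }\sqrt n\rho\ge n^\eta. \tag{9}
$$
(b) For each $K$ and all sufficiently large $n$, the posterior is almost surely proper and
$$
\sup_\vartheta\mathrm E_\vartheta\int\rho^4e^{K\rho}\,\pi(\mathrm d\theta\mid x^n)\le Cn^{-3/2}.
$$

*Proof.* For a positive smooth function $Y$ on a ball of radius at most one, or on a product of two such balls, the Sobolev inequality for $Y^{1/q}$ with $q=2d+1$ gives
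$$
\sup Y\le C\operatorname{ave}\{Y(1+|\partial\log Y|)^q\}. \tag{10}
$$
For densities $p,p'$ and a function $X\ge0$, Hölder's inequality gives
$$
\int X\sqrt{pp'}\le\Bigl(\int X^4p\Bigr)^{1/4}\Bigl(\int\sqrt{pp'}\Bigr)^{1/2}.
$$

Use the net with $r=n^{-1/2}$, and let $\vartheta\in B_i$. If $B_j$ meets $\{\sqrt n\rho\ge n^\eta\}$, these inequalities, (A2) and (A3) yield
$$
I_{ij}:=\int\sup_{B_i\times B_j}(p^n_\theta p^n_{\theta'})^{1/2}\mathrm dx^n\le Cn^Ce^{-cn^\eta|i-j|}.
$$
Since $\mathrm E_\vartheta\sup_{B_j}\Lambda^{1/2}\le I_{ij}$, Markov's inequality and (8) prove (a). The convergence of $\sum_j\pi_j^{1/2}I_{ij}$ proves that the posterior is proper.

Put $m_j:=\int_{B_j}p^n_\theta\mathrm d\pi$. Then $m_i\,\pi(B_j\mid x^n)\le(m_im_j)^{1/2}$. By (10) for $Y=p^n_\theta$ on $B_i$ and the Cauchy–Schwarz inequality,
$$
\mathrm E_\vartheta\pi(B_j\mid x^n)\le Cn^C\bigl\{\operatorname{ave}_{\theta\in B_i}\mathrm E_\theta\pi(B_j\mid x^n)\bigr\}^{1/2}\le Cn^C\bigl\{(\pi_j/\pi_i)^{1/2}I_{ij}\bigr\}^{1/2}.
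$$
Thus the region $\sqrt n\rho\ge n^\eta$ makes a negligible contribution to (b). On its complement, $\rho^4\le n^{-3/2}$. ∎

By convexity of the divergence, (A3) and Lemma 1(b) show that $R_n(\theta,\tilde p_\pi)$ is uniformly bounded.

The next lemma approximates the divergence of a localized vector field at a single sample size. This is where the curvature enters.

**Lemma 2.** Let $\mathcal B$ be a set of smooth vector fields on $\mathbb R^d$, supported in a common ball and bounded in every $C^k$ norm. Given an integer $m\ge1$ and $\mu,\varepsilon>0$, there are $L,\delta_0,C_*>0$ with the following property.

Let $b\in\mathcal B$, $\delta\le\delta_0$ and $n=\lceil L^2/\delta^2\rceil$. Let $\vartheta$ have coordinates of norm at most $1/4$ in one of the charts. Then there is $\gamma(x^n,y)$ with $\int\gamma\tilde p_\pi\mathrm dy=0$ such that, for all $\theta\in\Theta$ and $|\alpha|\le m$,
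$$
|\gamma|\le\frac{C_*n^2}{a(\vartheta)}1_{G(n,\vartheta)}(x^n),\qquad(\mathrm E_\theta\gamma^2)^{1/2}\le\frac{C_*n^2}{a(\vartheta)^{1/2}}e^{-\mu\rho/\delta}, \tag{11}
$$
$$
\Bigl|\partial^\alpha\Bigl\{\mathrm E_\theta\gamma-(\operatorname{div}b)\Bigl(\frac{\theta-\vartheta}\delta\Bigr)\Bigr\}\Bigr|\le\varepsilon\delta^{-|\alpha|}e^{-\mu\rho/\delta}. \tag{12}
$$
The divergence is extended by zero outside the chart. The events $G(n,\vartheta)$ do not depend on $b$, and $G(n,\vartheta)\cap G(n,\vartheta')=\emptyset$ if $\rho(\vartheta,\vartheta')\ge1$.

*Proof.* After an affine change of coordinates, which preserves the form of the statement, we may assume that $\vartheta=0$ and $g(0)=I$. Put $z:=\sqrt n\theta$ and $a_0:=a(\vartheta)$. Expectations without a subscript are taken at $\vartheta$.

*Step 1: a statistic of the target.* Put
$$
T(y):=\partial\tilde l(y\mid\vartheta)\,1\{|\partial\tilde l(y\mid\vartheta)|\le K_0\},\qquad h(\theta):=(\mathrm E_\theta T-\mathrm ET)/a_0 .
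$$
By (7), $\mathrm E_\theta|T|^2\le Ca_0e^{C\rho}$. By (A2), $\mathrm E_\theta|\partial^\alpha\tilde p/\tilde p|^2\le C_\alpha a(\theta)$ for $\alpha\ne0$. The Cauchy–Schwarz inequality therefore gives $|\partial^\alpha h|\le C_\alpha e^{C\rho}$ for all $\alpha$.

The Jacobian $H$ of $h$ at $0$ is symmetric, and $H=\tilde g/a_0+\mathrm O(K_0^{-2})$. By (A5), we can fix $K_0$ so that $H+\mathrm E(vHv)\ge cI$. For a unit vector $\xi$, it follows that
$$
c^2\le(|H\xi|^2+\mathrm E|Hv\xi|^2)(1+\mathrm E|v\xi|^2).
$$
Hence, with $A:=H^2$, the matrix $A_*:=A+\mathrm E(vAv)$ has a uniformly bounded inverse.

*Step 2: the posterior mean.* Let $S:=n^{-1/2}\sum\partial l$ and $V:=n^{-1/2}\sum v$, where the sums are over the observations and are evaluated at $\vartheta$. Let $G=G(n,\vartheta)$ be the event on which (9) holds and
$$
|S|,\quad|V|,\quad n^{-1/2}\Bigl|\sum(\partial^3l-\mathrm E\partial^3l)\Bigr|,\quad n^{-1}\sum\sup_t|\partial^4l|
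$$
are all at most $n^\eta$. Its complement has negligible probability, by Lemma 1 and (A2). The disjointness assertion follows from (9).

On $G$, for $\sqrt n\rho\le n^\eta$, Taylor's formula gives
$$
\log\Lambda_\theta=z^\top S-\tfrac12|z|^2+n^{-1/2}\{\tfrac12z^\top Vz+P_1(z,S)\}+\mathrm O(n^{-1+5\eta}).
$$
Here and below, the $P_k$ are polynomials with bounded nonrandom coefficients.

Fix $K$, and allow the constants to depend on it. On $G\cap\{|S|\le K\}$ we have $\Lambda_\theta\le Ce^{-\sqrt n\rho}$ for every $\theta$. Therefore
$$
P_\theta(G\cap\{|S|\le K\})\le Ce^{-\sqrt n\rho}. \tag{13}
$$

On the same event, (9) shows that the region $\sqrt n\rho\ge n^\eta$ contributes negligibly to the posterior mean $\bar h$ of $h$. In the remaining region, expand $\Lambda$, $\pi$ and $h$, and integrate over $z$. Under $\mathrm N(S,I)$, the covariance of $z$ and $\frac12z^\top Vz$ is $VS$. This gives
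$$
\sqrt n\,\bar h=HS+n^{-1/2}\{HVS+P_2(S)\}+\mathrm O(n^{-0.9}).
$$
Consequently, for $\sqrt n\rho\le n^\eta$,
$$
\Lambda_\theta\sqrt n\{h(\theta)-\bar h\}=e^{z^\top S-|z|^2/2}\Bigl[H(z-S)+\frac{\frac12(z^\top Vz)H(z-S)-HVS+P_3(z,S)}{\sqrt n}+\mathrm O(n^{-0.9})\Bigr]. \tag{14}
$$

*Step 3: the perturbation.* Let $b_0,b_1$ be smooth vector fields supported in $\{|S|\le K\}$, with given bounds on their derivatives. Put $\bar T:=\int T\tilde p_\pi\mathrm dy=\mathrm ET+a_0\bar h$, and define
$$
\gamma:=1_G\,\{\sqrt n\,b_1(S)+nVb_0(S)\}^\top H\,\{T(y)-\bar T\}/a_0 .
$$
Then $\int\gamma\tilde p_\pi\mathrm dy=0$ and $|\gamma|\le Cn^2/a_0$. By (13) and Step 1,
$$
(\mathrm E_\theta\gamma^2)^{1/2}\le Cn^2a_0^{-1/2}e^{-\sqrt n\rho/4}.
$$
Moreover,
$$
\mathrm E_\theta\gamma=\mathrm E\bigl[1_G\{b_1(S)+\sqrt nVb_0(S)\}^\top H\,\Lambda_\theta\sqrt n\{h(\theta)-\bar h\}\bigr]. \tag{15}
$$

Let $\varphi$ be the standard normal density. If $\Phi$ is bounded together with its first five derivatives, then, with errors $\mathrm O(n^{-1/2})$,
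$$
\mathrm E\Phi(S)\simeq\int\Phi\varphi,\qquad\sqrt n\,\mathrm E\{\Phi(S)V\}\simeq\int\Phi P_4\varphi,\qquad\mathrm E\{\Phi(S)V\otimes V\}\simeq\mathrm E(v\otimes v)\int\Phi\varphi, \tag{16}
$$
where $P_4(u):=\frac12\mathrm E[\{(u^\top\partial l)^2-|\partial l|^2\}v]$.

The first relation is Lindeberg's bound. For the second, write the left side as $n\mathrm E\{\Phi(S)v(x(1))\}$ and expand to second order in the contribution of $x(1)$ to $S$. The terms of orders zero and one vanish, because $v$ is centered and uncorrelated with the score. The first relation and integration by parts give the result. For the third, the diagonal terms of $V\otimes V$ give the main term. The same expansion in two observations shows that $\mathrm E\{\Phi(S)v(x(1))\otimes v(x(2))\}=\mathrm O(n^{-3/2})$.

Write $b^\varphi:=b*\varphi$. We have
$$
\int b(u)(z_k-u_k)\varphi(z-u)\mathrm du=-\partial_kb^\varphi(z),\qquad z_kb^\varphi=(u_kb-\partial_kb)^\varphi. \tag{17}
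$$
Insert (14) into (15), remove $1_G$ at a negligible cost, and apply (16). The term $H(z-S)$ in (14) contributes $-\operatorname{div}\{A(b_1+P_4b_0)^\varphi\}$. By (17), the terms of (15) that are quadratic in $V$ contribute
$$
\begin{aligned}
&\mathrm E\int b_0(u)^\top vA\{\tfrac12(z^\top vz)(z-u)-vu\}\varphi(z-u)\mathrm du\\
&\quad=-\mathrm E\bigl[\tfrac12(z^\top vz)\operatorname{div}(Avb_0^\varphi)+z^\top vAvb_0^\varphi+\operatorname{div}(vAvb_0^\varphi)\bigr]\\
&\quad=-\operatorname{div}\bigl[\tfrac12A\,\mathrm E\{(z^\top vz)v\}b_0^\varphi+\mathrm E(vAv)b_0^\varphi\bigr].
\end{aligned}
$$
All other terms are $\mathrm O(n^{-1/3})$.

By (17), $\frac12\mathrm E\{(z^\top vz)v\}b_0^\varphi=b_2^\varphi$ for a smooth field $b_2$ whose support lies in that of $b_0$. Choose $b_1:=b_0-P_4b_0-b_2$. Then, uniformly for $\sqrt n\rho\le n^\eta$,
$$
\mathrm E_\theta\gamma=-\operatorname{div}(A_*b_0^\varphi)(z)+\mathrm O(n^{-1/3}). \tag{18}
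$$

*Step 4: choice of the constants.* Put $L':=\sqrt n\delta\in[L,2L]$ and $b_0(u):=-L'A_*^{-1}b(u/L')$. The main term of (18) is then the convolution of $\operatorname{div}b$ with $\mathrm N(0,I/L'^2)$, evaluated at $\theta/\delta$. Multiply it by a fixed smooth cutoff in the chart, equal to one near $0$, to obtain a function $F_0$ on $\Theta$. Choose $L\ge40\mu$ so large that (12) holds with $F_0$ in place of $\mathrm E_\theta\gamma$ and $\varepsilon/2$ in place of $\varepsilon$. This fixes $K$, and (11) follows.

Let $W:=\mathrm E_\theta\gamma-F_0$. By (13) and (18), $|W|\le Cn^{-1/3}$ on $\Theta$. By (A2), $\mathrm E_\theta|\partial^\alpha p^n_\theta/p^n_\theta|^2\le C_\alpha n^{|\alpha|}$. Differentiating (15) and using (13), we obtain
$$
|\partial^\alpha W|\le C_\alpha n^{2+|\alpha|/2}e^{-\sqrt n\rho/4}\quad\text{for all }\alpha .
$$
On balls of radius $n^{-1/2}$, rescaled to unit size, apply the interpolation inequality $\|W\|_{C^m}\le C\|W\|_{C^0}^{9/10}\|W\|_{C^{10m}}^{1/10}$. It gives
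$$
|\partial^\alpha W|\le Cn^{-1/10}(2L/\delta)^{|\alpha|}e^{-\mu\rho/\delta}\qquad(|\alpha|\le m).
$$
Taking $\delta_0$ small proves (12). ∎

We now remove the error in (12). Fix an integer $m$ with $s:=m-\frac12>d+4+2\omega$. For a net of scale $r$, let $\|F\|_i$ be the Hölder $C^s$ norm of $F$ on $B_i$, in the coordinates divided by $r$. For a vertex $o$, put
$$
\|F\|_{(o)}:=\sup_ie^{\lambda|i-o|}\|F\|_i .
$$
Given events $G_{nj}$, let $\mathcal K_j$ be the set of perturbations such that, for all $i$ and all $\theta\in B_i$,
$$
|\gamma_n|\le a_j^{-1}1_{G_{nj}},\qquad\sum_nw_n|\mathrm E_\theta\gamma_n|\le e^{-2\lambda|i-j|},\qquad\mathsf Q_\theta(\gamma)^{1/2}\le a_j^{-1/2}e^{-2\lambda|i-j|}.
$$
This set is symmetric and closed under countable convex combinations.

**Lemma 3.** There are $r$, $C_*$ and events $G_{nj}$, with each $x^n$ in at most $C_*$ of the $G_{nj}$, such that the following holds. For any vertex $o$, every $F$ with $\|F\|_{(o)}<\infty$ and $\int F\mathrm d\pi=0$ can be written as
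$$
F(\theta)=\sum_jt_j\mathsf L_\theta(\gamma^j),\qquad\gamma^j\in\mathcal K_j,\quad0\le t_j\le C_*\|F\|_{(o)}e^{-\lambda|j-o|}.
$$

*Proof.* In this proof, $C$ does not depend on $r$ or on the number $\varepsilon$ of Lemma 2, whereas $C_*$ may depend on both. Let $\|F\|_{(o)}=1$.

*Step 1: localization.* Take a spanning tree of shortest paths from $o$, and let $j^-$ be the parent of $j$. Put $e_j:=\chi_j/\pi_j$ and $f_j:=\int\chi_jF\mathrm d\pi$. Let $M_j$ be the sum of the $f_k$ over $j$ and its descendants. For these $k$ we have $|k-o|=|k-j|+|j-o|$, so (8) gives $|M_j|\le C\pi_je^{-\lambda|j-o|}$. Also $M_o=0$. Define
$$
F_j:=\chi_jF-f_je_j+M_j(e_j-e_{j^-}),
$$
omitting the last term for $j=o$. Then $F=\sum F_j$. Each $F_j$ is supported well inside $B_j$, has $\pi$-integral zero, and satisfies $\|F_j\|_j\le Ce^{-\lambda|j-o|}$.

*Step 2: decomposition by scale.* We use a smooth atomic decomposition, as in Frazier and Jawerth (1985). Let $\Phi(u)$ be $F_j/\|F_j\|_j$ in the coordinates $u=\theta/r$. By (A4), its Lebesgue integral is $\mathrm O(r)$. Subtract an $\mathrm O(r)$ multiple of a fixed bump function to make this integral zero. The subtracted term will be counted as an error.

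Take $\beta\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\ldots,m$. Write $\beta_t(u):=t^{-d}\beta(u/t)$, and use the same notation for the vector field $u\beta$. Since $\partial_t\beta_t=-\operatorname{div}\{(u\beta)_t\}$,
$$
\Phi=\sum_{k\ge0}\operatorname{div}U_k,\qquad U_k:=\int_{2^{-k}}^{2^{1-k}}(u\beta)_t*\Phi\,\mathrm dt\quad(k\ge1).
$$
Here $U_0:=\beta*U$, where $U$ is a bounded, compactly supported solution of $\operatorname{div}U=\Phi$. Such a $U$ is obtained by integrating in one coordinate at a time, because $\int\Phi=0$.

The field $u\beta$ and its derivatives annihilate polynomials of degree less than $m$. Hence $|\partial^\alpha U_k|\le C_\alpha2^{-k(s+1-|\alpha|)}$. Multiplying $U_k$ by a lattice partition of unity of mesh $2^{-k}$, we get
$$
\Phi(u)=\sum_{k\ge0}2^{-ks}\sum_{\nu\in\mathbb Z^d,\ |\nu|\le C2^k}(\operatorname{div}b_{k\nu})(2^ku-\nu).
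$$
All the $b_{k\nu}$ lie in one set $\mathcal B$ as in Lemma 2, which does not depend on $r$, $j$ or $F$.

*Step 3: approximation.* Apply Lemma 2 to $b_{k\nu}$ with $\mu=2\lambda+1$, $\delta=r2^{-k}$ and $\vartheta=\delta\nu$, where $r\le\delta_0$. This gives functions $\gamma_{k\nu}$ at the sample sizes $n_k=\lceil L^24^k/r^2\rceil$. For small $r$, these sample sizes exceed $N$ and satisfy (3). Define
$$
\gamma_{n_k}:=w_{n_k}^{-1}2^{-ks}\sum_\nu\gamma_{k\nu},\qquad G_{n_kj}:=\bigcup_\nu G(n_k,\delta\nu).
$$
For other $n$, put $\gamma_n:=0$ and $G_{nj}:=\emptyset$. The disjointness in Lemma 2 shows that the $G_{nj}$ have bounded overlap.

For $\theta\in B_i$ we have $\rho(\theta,\delta\nu)/\delta\ge|i-j|-C$. Since the points $\delta\nu$ form a lattice of mesh $\delta$ in a chart,
$$
\sum_\nu e^{-\mu\rho(\theta,\delta\nu)/\delta}\le Ce^{-2\lambda|i-j|}. \tag{19}
$$
By (3) and the choice of $s$, the series $\sum_k2^{k(d-s)}n_k^2/w_{n_k}$ converges. Thus (11), (12) and (19) show that $\gamma\in C_*\mathcal K_j$.

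By (12) and (19), the error $W_k$ made at level $k$ satisfies
$$
|\partial_u^\alpha W_k|\le C\varepsilon2^{-k(s-|\alpha|)}e^{-2\lambda|i-j|}\quad\text{on }B_i,\qquad|\alpha|\le m .
$$
Since $\sum_k\min(2^{-k/2},2^{k/2}t)\le Ct^{1/2}$, the sum of these errors has $C^s$ norm at most $C\varepsilon e^{-2\lambda|i-j|}$ on $B_i$. Including the bump function, we obtain
$$
\bigl\|F_j/\|F_j\|_j-\mathsf L(\gamma)\bigr\|_i\le C(\varepsilon+r)e^{-2\lambda|i-j|}.
$$

*Step 4: iteration.* Multiply by $\|F_j\|_j$, sum over $j$, and use (8). This gives a function of the required form whose difference $F'$ from $F$ satisfies $\|F'\|_{(o)}\le C(\varepsilon+r)$.

By (13) and Fubini's theorem, each $\mathrm E_\theta\gamma_{k\nu}$ has $\pi$-integral zero. The sums converge in $L^1(\pi)$ by (8), so $\int F'\mathrm d\pi=0$. Choose first $\varepsilon$ and then $r$ so that $C(\varepsilon+r)\le1/2$. Repeat the construction for $F'$, and sum the resulting geometric series. ∎

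From now on, constants may depend on $r$. Suppose that $\gamma=\sum_jt_j\gamma^j$, with $\gamma^j\in\mathcal K_j$ and $0\le t_j\le Ca_j$. Then bounded overlap, (8) and the Cauchy–Schwarz inequality give
$$
|\gamma_n|\le C,\qquad\sum_nw_n|\mathrm E_\theta\gamma_n|\le C,\qquad\mathsf Q_\theta(\gamma)\le C\sum_j\frac{t_j^2}{a_j}e^{-2\lambda|i-j|}\quad(\theta\in B_i). \tag{20}
$$

**Proof of Theorem 1.** Fix a vertex $o$ and apply Lemma 3. By (8), $e^{-\lambda|j-o|}\le Ca_j/a_o$, so (20) applies. ∎

**Proof of Theorem 2(i).** Fix a net, and take a sequence of functions $\psi$ as in (R). We smooth them by setting
$$
\psi_i^*:=\sum_je^{-2\lambda|i-j|}\psi_j\Big/\sum_je^{-2\lambda|i-j|}.
$$
Then $0<\psi^*\le1$, and $\psi^*\to1$ pointwise. The ratios of neighboring values are uniformly bounded, and $\sum\pi_i\psi_i^*<\infty$. Summing increments along shortest paths gives $\tau_i(\psi^*)\le C\sum_ke^{-\lambda|i-k|}\tau_k(\psi)$. By (8),
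$$
\mathcal E:=\sum_ia_i\pi_i\tau_i(\psi^*)^2\to0 .
$$

Put $f:=(\sum\psi_i^*\chi_i)^2$. Then $\int f\mathrm d\pi<\infty$, and $\log f$ is Lipschitz, uniformly along the sequence. Let a prime denote evaluation at $\theta'$. For $\theta\in B_i$ and $\rho=\rho(\theta,\theta')$, integration along a geodesic gives
$$
\frac{(f-f')^2}{\min(f,f')}\le C\rho^2e^{C\rho}\sum_je^{-\lambda|i-j|}\tau_j(\psi^*)^2. \tag{21}
$$

Let $f_x$ and $f_{xy}$ be the posterior means of $f$ given $x^n$ and given $(x^n,y)$. Let $\mathsf m_n$ be the marginal measure of $(x^n,y)$ under $\pi$. Write $\mathrm E^x$ for the expectation over two independent draws $\theta,\theta'$ from $\pi(\cdot\mid x^n)$. Then
$$
\tilde p_\pi(f_{xy}-f_x)=\tfrac12\mathrm E^x\{(f-f')(\tilde p-\tilde p')\},\qquad\tilde p_\pi f_x=\tfrac12\mathrm E^x(f\tilde p'+f'\tilde p).
$$
By the Cauchy–Schwarz inequality,
$$
\tilde p_\pi\frac{(f_{xy}-f_x)^2}{f_x}\le\mathrm E^x\Bigl\{\frac{(f-f')^2}{\min(f,f')}\bigl(\sqrt{\tilde p}-\sqrt{\tilde p'}\bigr)^2\Bigr\}.
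$$
Integrate this inequality, and use (7), (21), Lemma 1(b) and (8). For $n\ge n_1$, we obtain
$$
J_n:=\int\frac{(f_{xy}-f_x)^2}{f_x}\mathrm d\mathsf m_n\le Cn^{-3/2}\mathcal E .
$$

We finish by the method of Blyth (1951). Suppose that $(\hat p_n)$ dominates $\tilde p_\pi$, and put $\xi_n:=(\hat p_n/\tilde p_\pi)^{1/2}-1$. Then $\log(\hat p_n/\tilde p_\pi)\le2\xi_n$ and
$$
-2\int\xi_n\tilde p_\pi\mathrm dy=\int\xi_n^2\tilde p_\pi\mathrm dy\le2 .
$$
Thus $X_n:=\int\xi_n^2f_x\mathrm d\mathsf m_n$ is finite, and
$$
\int f\{R_n(\theta,\hat p_n)-R_n(\theta,\tilde p_\pi)\}\mathrm d\pi\ge-2\int\xi_nf_{xy}\mathrm d\mathsf m_n\ge X_n-2(X_nJ_n)^{1/2}\ge\tfrac12X_n-2J_n .
$$
Since $D_M$ is bounded above, Fatou's lemma gives $\limsup_M\int fD_M\mathrm d\pi\le0$. Hence
$$
\sum_nw_nX_n\le4\sum_nJ_n\le C\mathcal E .
$$

Along the sequence, $\mathcal E\to0$ and $f_x\to1$. Therefore $\xi_n=0$ almost everywhere whenever $w_n>0$. The densities are positive, so $D_M(\theta)=0$ for every $\theta$ and $M$. This contradicts domination. ∎

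**Proof of Theorem 2(ii).** Use the net of Lemma 3, and take $\psi$ as in (T). The inequality in (T) bounds the ratios of neighboring values, so $\tau_i:=\tau_i(\log\psi)$ is bounded. Put $Z_{ij}:=c_{ij}\log(\psi_i/\psi_j)$. Then $Z_{ij}=-Z_{ji}$, $|Z_{ij}|\le Ca_i\pi_i\tau_i$, and
$$
\sum_{j\sim i}Z_{ij}\ge\sum_{j\sim i}c_{ij}\Bigl(\frac{\psi_j}{\psi_i}-1-\log\frac{\psi_j}{\psi_i}\Bigr)\ge c\,a_i\pi_i\tau_i^2 .
$$

Define
$$
\zeta_i:=\frac{\sum_ke^{-\lambda|i-k|}\chi_k}{\sum_ke^{-\lambda|i-k|}\pi_k},\qquad F:=\sum_{\text{edges }\{i,j\}}Z_{ij}(\zeta_i-\zeta_j)=\sum_i\zeta_i\sum_{j\sim i}Z_{ij}.
$$
By (8), the denominator of $\zeta_i$ is comparable to $\pi_i$, and the sums converge absolutely. It follows that
$$
F(\theta)\ge c\,\mathcal E_k\quad(\theta\in B_k),\qquad\text{where }\mathcal E_k:=\sum_ia_i\tau_i^2e^{-\lambda|i-k|}. \tag{22}
$$
The numbers $\mathcal E_k$ are bounded, and they are positive because $\psi$ is not constant.

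For each edge, $\zeta_i-\zeta_j$ has $\pi$-integral zero and $\|\zeta_i-\zeta_j\|_{(i)}\le C/\pi_i$. Apply Lemma 3 to these functions and collect the terms. We obtain $F=\mathsf L(\gamma)$, where $\gamma=\sum_jt_j\gamma^j$, $\gamma^j\in\mathcal K_j$, and
$$
0\le t_j\le C\sum_ia_i\tau_ie^{-\lambda|i-j|}.
$$
By (8), $t_j\le Ca_j$. By (8) and the Cauchy–Schwarz inequality, $t_j^2\le Ca_j\mathcal E_j$. Since $\mathcal E_j\le e^{\lambda|j-k|}\mathcal E_k$, (20) and (22) give
$$
\mathsf Q_\theta(\gamma)\le C\mathcal E_k\le C'\mathsf L_\theta(\gamma)\qquad(\theta\in B_k).
$$

Put $\hat p_n:=(1+\epsilon\gamma_n)\tilde p_\pi$, where $\epsilon>0$ satisfies $\epsilon\le1/(2C')$ and $|\epsilon\gamma_n|\le1/2$. By (20) and the boundedness of $\mathcal E_k$, the sums $D_M(\theta)$ are uniformly bounded. By (5),
$$
\lim_MD_M(\theta)\le-\tfrac12\epsilon F(\theta)<0\quad\text{for every }\theta\in\Theta .
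$$
∎
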